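\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathcal E}
\newcommand{\Vlin}{V^{\mathrm{lin}}}
\newcommand{\Vsel}{V^{\mathrm{sel}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{notation}{Notation}

\title{Sharp laws for state-space models under vanishing regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

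\begin{document}

\begin{abstract}
Feng and Lu cast the training of a state-space model (SSM) as ensemble control over a
time-dependent parameter path, and prove convergence when the regularization weight
$\tau$ is large. We ask how small the optimal value becomes as $\tau\to0$ with the
number $n$ of states held fixed. For nondegenerate linear tasks on a finite-dimensional
family of analytic inputs, the optimal value of the single-output linear SSM has exact order
$(\tau\log^2(1/\tau))^{(2n-1)/(2n+1)}$, whereas with tied parameters it stays away from
zero. The lower bound holds for dense state matrices, and real diagonal ones attain it.
We also find the law for any number of outputs and for bounded parameters, and show that
near-optimal single-output paths must concentrate in short bursts. For the selective SSM the exact order is
$(\tau\log(1/\tau))^{2/3}$ with one state and $\tau\log(1/\tau)$ with three or more;
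the case of two selective states is left open. For bandlimited inputs the same laws hold up to
logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

A state-space model (SSM) passes an input sequence through a linear recurrence on a
hidden state. In S4 \cite{GGR} the recurrence is fixed, and in selective models such as
Mamba \cite{GD} its coefficients depend on the current input. The number $n$ of states
is the usual measure of capacity, and approximation theorems gain accuracy by letting
$n$ grow.

Feng and Lu \cite{FL} recently formulated SSM training as an ensemble control problem.
Each input $\omega$ drives its own trajectory $x^u(\cdot,\omega)$, all trajectories
share one parameter path $u(t)$, and the objective is
\begin{equation}\label{eq:J}
J^\tau[u]=\int_0^T\E_\omega\bigl|Cx^u(t,\omega)-\mathcal F[\omega](t)\bigr|^2\,\dd t
+\frac\tau2\int_0^T|u(t)|^2\,\dd t .
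\end{equation}
Constant paths give the usual models with tied parameters. They prove that mirror descent
converges to the optimal value once $\tau$ exceeds an explicit threshold, above which the
regularizer makes $J^\tau$ convex.

\medskip

We ask what that optimal value is when the regularizer is weak. With $n$ fixed, does
$\inf_uJ^\tau$ tend to zero as $\tau\to0$, and how fast? One might expect a positive
limit, since $n$ states can carry only $n$ numbers from the past into the future. For
tied linear models this is correct. For parameter paths and analytic inputs the limit is zero, and $n$
governs the rate. Table~\ref{tab} gives the answer.

\begin{table}[ht]
\centering
\caption{Order of $\inf_uJ^\tau$ as $\tau\to0$, where $\ell=\log(1/\tau)$, for one
output under the assumptions of Section~\ref{sec:form} with $p=1$. Each entry is both an
upper and a lower bound.}
\label{tab}
\begin{tabular}{@{}lll@{}}
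\toprule
\textbf{Model} & \textbf{States} & \textbf{Optimal value}\\
\midrule
Linear, tied & $n\ge1$ & $1$\\
Linear, parameter path (dense or diagonal) & $n\ge1$ & $(\tau\ell^2)^{(2n-1)/(2n+1)}$\\
Selective, parameter path & $n=1$ & $(\tau\ell)^{2/3}$\\
Selective, parameter path & $n\ge3$ & $\tau\ell$\\
\bottomrule
\end{tabular}
\end{table}

The exponent of the linear model arises as follows. An analytic input can be
reconstructed from any short window, using very large weights. The model can apply such
weights by shrinking one coordinate, adding input to it, and amplifying it again. Doing
this in time $\delta$ costs about $\tau\ell^2/\delta$, and meanwhile only $n-1$
coordinates serve the output. If such reloads are a time $h$ apart, the objective is
about
\[
h^{2n}+\frac{\delta^{2n-1}}h+\frac{\tau\ell^2}{h\delta},
\]
whose minimum is the entry in the table. The main point is that no parameter path does
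better. To learn something new about the input, the state must nearly lose rank, and a
loss of rank either shows in the output or is expensive to repair.

We make three contributions. First, we prove this alternative and match it by a spline
construction, which gives the sharp law for linear SSMs with any numbers of inputs and
outputs, under either a penalty or a bound on the parameters (Theorem~\ref{thm:lin}).
Second, we show that the two time scales are forced: with one output, every near-optimal path spends a
fixed share of its energy on a vanishing set of times, even for a stationary task
(Corollary~\ref{cor:bursts}). Third, we show that selection changes the law
(Theorem~\ref{thm:sel}). Three selective states reach the best order available to any
number of them, and on a single convolution task they eventually outperform every fixed number of
linear states (Corollary~\ref{cor:sep}).

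Section~\ref{sec:form} states the models and assumptions. Section~\ref{sec:lower}
contains the obstructions for linear SSMs, and Section~\ref{sec:upper} the constructions
and the resulting law. Section~\ref{sec:sel} treats selective SSMs. Auxiliary proofs are
in the appendices.

\subsection*{Related Work}

Li et al.\ \cite{LHEL} study approximation by tied linear recurrences, and Muca Cirone
et al.\ \cite{MC} characterize the closure of tied selective models, in both cases as
the state dimension grows. Fran\c cois, Orvieto and Bach \cite{FOB} bound the error of
tied linear recurrences of a given size on a delay task. Karilanova, Dey and
\"Oz\c celikkale \cite{KDO} train SSMs with time-dependent parameters and report gains on
switching data. In ensemble control, Agrachev, Baryshnikov and Sarychev \cite{ABS} give
criteria for approximate controllability, and Scagliotti \cite{Sc} studies minimizers at
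fixed regularization. We know of no earlier upper or lower rate for the value of
\eqref{eq:J} as $\tau\to0$.

In control theory the limit $\tau\to0$ is called cheap control; see Kwakernaak and Sivan
\cite{KS} for the linear-quadratic case. The closest quantitative results are those of
Jean \cite{Je} and Jean and Prandi \cite{JP} on the cost of following a non-admissible
curve, which are power laws determined by the brackets of the controlled vector fields.
They do not cover our problem. On a large training set the controlled fields of a linear
SSM are not bracket generating, and our trajectories make large excursions
that only an integrated loss tolerates. The balance of thin layers against a slowly
accumulating error resembles the variational problem of M\"uller \cite{Mu}, whose exponent
corresponds to our case $n=1$.

We use three known ideas. The state dimension bounds the rank of the map from past to
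future, as in Kalman's realization theory \cite{Ka}. The constructions start from spline
quasi-interpolation \cite{Sch,dBF}. Lemma~\ref{lem:program} rests on the fact that a
quadratic penalty on the two layers of a ReLU unit acts as an $\ell^1$ penalty on their
product; see Savarese et al.\ \cite{SESS}.

\begin{notation}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and
$\ell=\log(1/\tau)$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those denoted
by $c$ and $K$, may depend on the task, on $n$ and on $C$, but not on
$u,\tau,h,R,\omega$. The backward difference is $\nabla c_j=c_j-c_{j-1}$. For a
polynomial $v$, $\|v\|$ is the Euclidean norm of its coefficients. Translation and scaling give
\begin{equation}\label{eq:poly}
\|v\|_{L^2(I)}\ge c_k|I|^{k+1/2}\|v\|
\qquad\text{if $\deg v\le k$ and $I\subset[0,1]$ is an interval.}
\end{equation}
\end{notation}

\section{SSM Training at Small Regularization}\label{sec:form}

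\subsection{Models and optimal values}

As in \cite{FL}, $\Omega$ is a compact subset of $C([0,T];\R^d)$ with a Borel
probability measure $\mu$, and $\mathcal F:\Omega\to C([0,T];\R^{d'})$ is continuous. We
write $F(t)=F(t,\omega)=\mathcal F[\omega](t)$. The state $x\in\R^n$ starts from $x(0)=0$, and
the output is $y=Cx$. We study the two examples of \cite[Section~2.2]{FL}. The
\emph{linear model} is
\begin{equation}\label{eq:lin}
\dot x=A(t)x+B(t)\omega(t),\qquad u=(A,B)\in\R^{n\times n}\times\R^{n\times d},
\end{equation}
with $n\ge d'$ and a fixed readout $C$ of rank $d'$. The \emph{selective model}, for
$d=d'=1$, is
\begin{equation}\label{eq:sel}
\dot x=\sigma\bigl(q(t)\omega(t)+r(t)\bigr)\bigl(A(t)x+B(t)\omega(t)^2\bigr),
\qquad u=(A,B,q,r),
\end{equation}
with $\sigma(z)=\log(1+e^z)$, $A$ real diagonal, and $C=(1,\dots,1)$.

Let $\Vlin_n(\tau)$ and $\Vsel_n(\tau)$ be the infima of \eqref{eq:J} over bounded
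measurable paths. Equivalently, we take the infimum of the value in \cite{FL} over all
compact parameter sets $U$. To describe a prescribed $U$ we also consider, for the linear model,
\[
W_n(R):=\inf\{J^0[u]:\|u\|_\infty\le R\}.
\]
The error at time $t$ and the cost of a time interval $I$ are
\[
\err(t):=\|y(t)-F(t)\|_{L^2(\mu)},\qquad
J_I:=\int_I\Bigl(\err(t)^2+\frac\tau2|u(t)|^2\Bigr)\dd t .
\]

Set $m:=\lfloor n/d'\rfloor$, and collect the time derivatives at $s$ in the random
vector
\[
\Psi_s:=\bigl(F(s),\dots,F^{(m)}(s);\ \omega(s),\dots,\omega^{(2m+2)}(s)\bigr).
\]
We say that $\phi\in L^\infty(I;\R^d)$ \emph{reads} $f:\Omega\to\R$ on $I$ within
$\varepsilon$ if $|f(\omega)-\int_I\phi\cdot\omega|\le\varepsilon$ for all
$\omega\in\Omega$.

\begin{assumption}\label{ass:main}
The task has the following properties, for some $p\ge1$.
\begin{enumerate}
\item \emph{Smoothness.} Inputs and targets are $C^\infty$ in time, and each derivative
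is bounded uniformly in $\omega$. The target vanishes to infinite order at $t=0$; we
extend it by zero to $t<0$.
\item \emph{Readability.} For $0<\varepsilon<1/2$, every component of every $F(t)$ is read
within $\varepsilon$, on every interval $I\subset[0,T]$ with $|I|\ge\varepsilon$, by
some $\phi$ with $\log(1+\|\phi\|_\infty)\lesssim\log^p(1/\varepsilon)$.
\item \emph{Nondegeneracy.} For some $s$, the scalar components of $\Psi_s$ are linearly
independent in $L^2(\mu)$.
\end{enumerate}
\end{assumption}

By continuity, there is an interval $I_0\subset[0,T]$ of positive length on which the Gram matrix of $\Psi_s$ is uniformly
positive definite. The lower bounds use only this and the derivative bounds. The upper
bounds do not use (3). The vanishing at $t=0$ makes the target compatible with $x(0)=0$.

\begin{remark}\label{rem:read}
Fix $K$ and apply (2) with $\varepsilon=h^{2K}$. A linear combination of target values
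whose coefficients have absolute sum at most $h^{-K}$ is then read within $h^K$, on any
interval of length at least $h^K$, by some $\phi$ with
$\log(1+\|\phi\|_\infty)\lesssim\log^p(1/h)$. We always use (2) in this form.
\end{remark}

The forcing in \eqref{eq:sel} vanishes where the input does, and a gate can tell finitely
many inputs apart by their current values. For the selective model we therefore take
positive inputs and a diffuse ensemble.

\begin{assumption}\label{ass:sel}
We have $d=d'=1$, and all inputs take values in an interval $[a,b]\subset(0,\infty)$. There are an
interval $I_0$ of positive length and $c>0$ such that, for each $s\in I_0$, the law of $\Psi_s$ dominates
$c$ times Lebesgue measure on some coordinate cube of side $c$.
\end{assumption}

\subsection{Examples: training sets and stationary convolutions}

\begin{lemma}[Readability]\label{lem:read}
Suppose $F(t,\omega)=\int_{[0,T]}\nu_t(\dd s)\,\omega(s)$ for matrix-valued measures
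$\nu_t$ of uniformly bounded total variation. Then Assumption~\ref{ass:main}(2) holds
\begin{enumerate}
\item with $p=1$, if $\Omega$ lies in a finite-dimensional space of real-analytic
functions on $[0,T]$;
\item with $p=2$, if $\|\omega^{(k)}\|_\infty\le K^{k+1}$ for all $k\ge0$ and
$\omega\in\Omega$, as for uniformly bounded signals of a fixed bandwidth.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:read}.
\end{proof}

\begin{example}[Finite training sets]
Let $\mu$ be uniform on $N$ linearly independent scalar analytic inputs, with arbitrary
smooth targets vanishing to infinite order at $0$. Each $F(t,\cdot)$ extends linearly to
the span of the inputs, so $p=1$. The Wronskian of the inputs is nonzero at some $s>0$.
Hence, if $N\ge(m+1)d'+2m+3$, condition (3) holds unless the derivatives of the targets
at $s$ lie in a proper algebraic set.
\end{example}

\begin{example}[Stationary convolution]\label{ex:conv}
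Fix distinct frequencies $\lambda_1,\lambda_2,\ldots\in(0,1]$ and a nonzero kernel
$\mathcal K\in C_c^\infty(0,T/2)$. Let $\zeta_k$ be independent and uniform on the complex unit
disc, and for $N\le\infty$ put
\[
\omega(t)=2+\sum_{k=1}^N2^{-k}\operatorname{Re}\bigl(\zeta_ke^{i\lambda_kt}\bigr),
\qquad F(t)=\int_0^t\mathcal K(s)\,\omega(t-s)\,\dd s .
\]
For every $n$ there is a finite $N_0$ such that Assumptions~\ref{ass:main}
and~\ref{ass:sel} hold with $p=1$ when $N_0\le N<\infty$, and with $p=2$ when
$N=\infty$. This is verified in Appendix~\ref{app:conv}.
\end{example}

\section{Obstructions for Linear SSMs}\label{sec:lower}

In this section and the next, the model is \eqref{eq:lin} and Assumption~\ref{ass:main}
holds. Define
\begin{equation}\label{eq:exponents}
(\alpha,\gamma):=
\begin{cases}
\bigl(\frac{2m+1}{2m-1},\ \frac{2m-1}{2m+1}\bigr),& n=md',\\[4pt]
\bigl(1,\ \frac m{m+1}\bigr),& n>md'.
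\end{cases}
\end{equation}
In both cases $1\le\alpha\le3$ and $\gamma=2m/(2m+1+\alpha)$. Given a small length $h$,
we always write $\delta:=h^\alpha$.

\subsection{Tied parameters}

\begin{proposition}[Loss floor for tied models]\label{prop:tied}
The infimum of $J^0$ over constant paths is positive.
\end{proposition}

\begin{proof}
For constant $(A,B)$, the $(m+1)d'>n$ rows of $C,CA,\dots,CA^m$ are linearly dependent.
Differentiating $y=Cx$ therefore gives a relation
\[
\sum_{j\le m}P_j\cdot y^{(j)}=\sum_{j<m}Q_j\cdot\omega^{(j)}
\]
with deterministic constant coefficients, which we normalize by $|(P,Q)|=1$. Suppose
$J^0\to0$ along a sequence of constant paths. Along a subsequence the coefficients
converge, and the limiting relation holds with $F$ in place of $y$, in the sense of
$L^2(\mu)$-valued distributions. By smoothness it holds at every time, contrary to
Assumption~\ref{ass:main}(3).
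\end{proof}

\subsection{The local alternative for parameter paths}

\begin{lemma}[Error or burst]\label{lem:alt}
There is $c_0\in(0,1]$ such that the following holds for all small $h$. Let $I\subset I_0$
be an interval of length $h$ with $\int_I|B|\le h^{-5/2}$. Then either
\begin{equation}\label{eq:error}
\int_I\err(t)^2\,\dd t\ge c_0h^{2m+1},
\end{equation}
or $I$ contains an interval $I'$ of length $\delta$, called a \emph{burst}, with
\begin{equation}\label{eq:burst}
\int_{I'}|A(t)|\,\dd t\ge\frac1{4m}\log\frac1h .
\end{equation}
\end{lemma}

\begin{proof}
Write $I=[s,s+h]$. Let $\mathcal P$ be the Euclidean space of $\R^{d'}$-valued polynomials of
degree at most $m$, so that $\dim\mathcal P=(m+1)d'>n$. Since the Gram matrix of $\Psi_s$ is
uniformly positive definite, there is a linear map $v\mapsto z_v$ from $\mathcal P$ to
$L^2(\mu)$, bounded uniformly in $s$, such that
\[
\E[z_vF^{(j)}(s)]=v^{(j)}(0)\quad(j\le m),\qquad
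\E[z_v\omega^{(j)}(s)]=0\quad(j\le2m+2).
\]
Define linear maps on $\mathcal P$ by $X(t)v:=\E[z_vx(t)]$ and
$G(t)v:=\E[z_v\omega(t)]$. Taylor's formula gives $|G|\lesssim h^{2m+3}$ on $I$, so
\begin{equation}\label{eq:X}
\dot X=AX+BG,\qquad\int_I|BG|\lesssim h^{2m+1/2}.
\end{equation}
It also gives $\E[z_vF(t)]=v(t-s)+O(h^{m+1}\|v\|)$. Pairing $F(t)-Cx(t)$ with $z_v$, we
obtain
\begin{equation}\label{eq:test}
|v(t-s)|\lesssim\err(t)+|X(t)v|+h^{m+1},\qquad t\in I,\quad\|v\|\le2 .
\end{equation}

Suppose $I$ contains no burst. By \eqref{eq:X} and Gronwall's inequality, forward or
backward in time,
\begin{equation}\label{eq:gron}
|X(t)v|\lesssim h^{-1/(4m)}\bigl(|X(t_*)v|+h^{2m+1/2}\bigr),
\qquad t,t_*\in I,\quad|t-t_*|\le\delta,\quad\|v\|=1 .
\end{equation}
We prove \eqref{eq:error} in three cases. Let $s_n(t)$ be the $n$th largest singular
value of $X(t)$.

\emph{Case 1: $n>md'$.} Here $\delta=h$. Choose a unit vector $v\in\ker X(s)$. By
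\eqref{eq:gron}, $|X(t)v|\lesssim h^{m+1}$ on $I$. Taking $L^2(I)$ norms in
\eqref{eq:test} and using \eqref{eq:poly} gives
$h^{m+1/2}\lesssim\|\err\|_{L^2(I)}+h^{m+3/2}$, which implies \eqref{eq:error}.

\emph{Case 2: $n=md'$ and $s_n(t)>h^m$ throughout $I$.} We show that the kernel of $X$
barely moves, however large $A$ is. The right inverse $X^\dagger=X^\top(XX^\top)^{-1}$ has operator
norm at most $h^{-m}$. Choose a unit vector $v_s\in\ker X(s)$, and let $v_t\in\mathcal P$
solve
\[
\frac{\dd}{\dd t}v_t=-X^\dagger(t)B(t)G(t)v_t .
\]
Then $\frac{\dd}{\dd t}(Xv_t)=AXv_t$, so $X(t)v_t=0$ on $I$. Moreover
$\|v_t-v_s\|\lesssim h^{m+1/2}$ by \eqref{eq:X} and Gronwall's inequality. Applying
\eqref{eq:test} at time $t$ to $v_t$ gives
\[
|v_s(t-s)|\lesssim\err(t)+h^{m+1/2}.
\]
By \eqref{eq:poly}, $h^{m+1/2}\lesssim\|\err\|_{L^2(I)}+h^{m+1}$, and \eqref{eq:error}
follows.

\emph{Case 3: $n=md'$ and $s_n(t_*)\le h^m$ for some $t_*\in I$.} Then
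$|X(t_*)v|\le h^m\|v\|$ on a subspace of dimension $\dim\mathcal P-(n-1)=d'+1$. The
vanishing of the coefficient of degree $m$ imposes only $d'$ conditions, so this subspace contains a unit
vector $v$ with $\deg v\le m-1$. Let $I'\subset I$ be an interval of length $\delta$
containing $t_*$. By \eqref{eq:test} and \eqref{eq:gron},
\[
|v(t-s)|\lesssim\err(t)+h^{m-1/(4m)},\qquad t\in I'.
\]
Since $\delta^{m-1}=h^{m-1/(2m-1)}$, the last term is $o(\delta^{m-1})$. Now
\eqref{eq:poly} with $k=m-1$ gives $\int_{I'}\err^2\gtrsim\delta^{2m-1}=h^{2m+1}$.
\end{proof}

\section{Spline Constructions and the Sharp Law}\label{sec:upper}

We now construct paths that match Lemma~\ref{lem:alt} and deduce the law.

\subsection{Quasi-interpolation}

Let $\beta$ be the $m$-fold convolution of $\mathbf 1_{[0,1)}$, the cardinal B-spline of
degree $m-1$. It is supported on $[0,m]$, positive on $(0,m)$, at most one, symmetric about $m/2$,
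and equal to $\theta^{m-1}/(m-1)!$ on $[0,1)$. We use Schoenberg's identity \cite{Sch}:
$\sum_{j\in\mathbb Z}P(j)\beta(\cdot-j)=P*\beta$ for every polynomial $P$ of degree less
than $m$.

\begin{lemma}[Quasi-interpolation, cf.\ \cite{Sch,dBF}]\label{lem:quasi}
Let $\varphi=\beta$, or $\varphi=\beta*\psi$ for a probability density $\psi$ on
$[0,1]$. There are constants $\varrho_0,\dots,\varrho_{m-1}$ such that, for each
component $F_i$ of the target,
\[
c_j:=\sum_{l<m}\varrho_lF_i((j-l)h),\qquad S(t):=\sum_{j\le t/h}c_j\varphi(t/h-j)
\]
satisfy $|S-F_i|\lesssim h^m$ on $[0,T]$. Also $c_j=0$ for $j\le0$, and
$|\nabla^kc_j|\lesssim h^k$ for $0\le k\le m$.
\end{lemma}

\begin{proof}
Convolving with $\psi$ shows that Schoenberg's identity also holds for $\varphi$. On polynomials of
degree less than $m$, the map $P\mapsto P*\varphi$ preserves leading terms and commutes
with $\nabla$, which is a single nilpotent Jordan block there. Its inverse is therefore a polynomial of degree
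less than $m$ in $\nabla$, that is, a map $P\mapsto\sum_l\varrho_lP(\cdot-l)$. With these
constants the scheme reproduces polynomials of degree less than $m$. The claims follow
from Taylor's formula and Assumption~\ref{ass:main}(1).
\end{proof}

\subsection{Reloading the state}

\begin{proposition}[Near-optimal paths]\label{prop:upper}
For all small $h$ with $T/h\in\mathbb N$ there is a path with
\begin{equation}\label{eq:upper}
J^0[u]\lesssim h^{2m},\qquad
\|u\|_\infty\lesssim\frac{\log^p(1/h)}\delta,\qquad
\|u\|_{L^1}\lesssim\frac{\log^p(1/h)}h .
\end{equation}
If $n=md'$ and each output is the sum of its own block of $m$ coordinates, then $A$ can be
taken diagonal.
\end{proposition}

\begin{proof}
Any two readouts of rank $d'$ are related by a fixed change of state coordinates, which
changes $|u|$ by a bounded factor. We may therefore choose $C$ as we like.

\medskip
\emph{The case $n=md'$.} We treat the outputs separately, so let $d'=1$, $n=m$ and
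$C=(1,\dots,1)$. Take $c_j$ and $S$ from Lemma~\ref{lem:quasi} with $\varphi=\beta$. For
$0\le j<T/h$, let $\phi_j$ read $c_j$ on $[jh,jh+\delta]$ within $h^m$. By
Remark~\ref{rem:read} we can choose $\Lambda\asymp\log^p(1/h)$ such that
\begin{equation}\label{eq:Lambda}
e^{-\Lambda}(1+\|\phi_j\|_\infty)\le h^m\qquad\text{for all }j .
\end{equation}
Each coordinate will hold one term of $S$ at a time. To make room for reloading, we
suppress both ends of $\beta$ and let the other terms compensate.

Put $\rho:=\delta/h$, which tends to zero with $h$. Define
\[
\chi(\theta):=\beta(\theta)\bigl(1-e^{-\Lambda\min\{1,\,2-\theta/\rho\}}\bigr)
\quad\text{on }[0,2\rho],\qquad\chi:=0\quad\text{elsewhere},
\]
so that $0\le\chi\lesssim\rho^{m-1}$, and set
\[
w(\theta):=\beta(\theta)-\sum_{l=0}^{m-1}(-1)^l\binom{m-1}l
\bigl[\chi(\theta-l)+\chi(m-\theta-l)\bigr].
\]
The function $w$ is supported on $[0,m]$ and symmetric about $m/2$. On $(0,2\rho]$ it
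equals $\beta(\theta)e^{-\Lambda\min\{1,2-\theta/\rho\}}$. Terms with $l\ge1$ occur only when
$m\ge2$. They are then $O(\rho)$, are Lipschitz with constant $O(\Lambda)$, and are supported
within $2\rho$ of $\{1,\dots,m-1\}$, where $\beta$ is bounded below. Hence $w$ is
positive and Lipschitz on $[\rho,m-\rho]$, and there
\begin{equation}\label{eq:logder}
\Bigl|\frac{w'(\theta)}{w(\theta)}\Bigr|\lesssim\frac1{\min\{\theta,m-\theta\}}
+\frac\Lambda\rho\,\mathbf 1_{\{\operatorname{dist}(\theta,\mathbb Z)\le2\rho\}} .
\end{equation}
Let $\widetilde S(t):=\sum_jc_jw(t/h-j)$. Reindexing the sums gives
\[
S(t)-\widetilde S(t)=\sum_k\Bigl[\chi(t/h-k)\,\nabla^{m-1}c_k
+(-1)^{m-1}\chi(k-t/h)\,\nabla^{m-1}c_{k-1}\Bigr].
\]
This is $O(\rho^{m-1}h^{m-1})=O(\delta^{m-1})$, and it vanishes outside a set of times
of measure $O(\delta/h)$. Thus, uniformly in $\omega$,
\begin{equation}\label{eq:Stilde}
\int_0^T|\widetilde S-F|^2\,\dd t\lesssim h^{2m}+\frac{\delta^{2m-1}}h=2h^{2m}.
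\end{equation}

Assign the index $j$ to the coordinate $j\bmod m$ during the times when
$\theta=t/h-j\in[0,m)$. Give that coordinate the following diagonal entry of $A$ and row
of $B$:
\[
\begin{array}{lll}
0\le\theta<\rho: & 0, & w(\rho)\phi_j(t)^\top;\\[2pt]
\rho\le\theta<m-\rho: & h^{-1}w'(\theta)/w(\theta),\quad & 0;\\[2pt]
m-\rho\le\theta<m:\quad & -\Lambda/\delta, & 0.
\end{array}
\]
Before its first use a coordinate has zero coefficients. Since $w(m-\rho)=w(\rho)$, in the
middle phase the coordinate equals $w(\theta)\tilde c_j$, where
\[
\tilde c_j=\int_{jh}^{jh+\delta}\phi_j\cdot\omega\,\dd t+e^{-\Lambda}\tilde c_{j-m},
\qquad\tilde c_j=0\quad(j<0).
\]
By induction the $\tilde c_j$ are uniformly bounded, so $\tilde c_j=c_j+O(h^m)$. In the
other two phases $w(\theta)\le e^{-\Lambda}$, and by \eqref{eq:Lambda} both the
coordinate and $w(\theta)c_j$ are $O(h^m)$. Hence $|y-\widetilde S|\lesssim h^m$, and
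\eqref{eq:Stilde} gives $J^0\lesssim h^{2m}$.

By \eqref{eq:Lambda} and \eqref{eq:logder}, $\|u\|_\infty\lesssim\Lambda/\delta$. Each of
the $T/h$ indices contributes $O(\Lambda+\log(1/\rho))=O(\Lambda)$ to $\|u\|_{L^1}$. This
proves \eqref{eq:upper}.

\medskip
\emph{The case $n>md'$.} Now $\delta=h$, and a spare coordinate $z$ can do all the
reading. Take as coordinates $z$ and the integrator chains
$y_i,\dot y_i,\dots,y_i^{(m-1)}$ for $i\le d'$. Any other coordinates stay at zero. Divide
each cell $[jh,(j+1)h]$ into $4d'$ equal slots, four consecutive ones for each output.

Let $\psi_i$ be the uniform density on the $(4i)$th slot of $[0,1]$, and apply
Lemma~\ref{lem:quasi} to $F_i$ with $\varphi=\beta*\psi_i$. The resulting function $S_i$ vanishes
near $t=0$ and satisfies
\[
S_i^{(m)}(t)=\sum_jf_{ij}\,\psi_i(t/h-j),\qquad f_{ij}:=h^{-m}\nabla^mc_j=O(1).
\]
Let $\phi_{ij}$ read $f_{ij}$ within $h^m$ on the second of the four slots, and choose
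$\Lambda$ as in \eqref{eq:Lambda} for these functions. In the first slot multiply $z$ by
$e^{-2\Lambda}$, at a constant rate. In the second set
$\dot z=e^{-\Lambda}\phi_{ij}\cdot\omega$. In the third multiply $z$ by $e^\Lambda$. By
induction, $z=f_{ij}+O(h^m)$ at this point. In the fourth slot hold $z$ fixed and set
$y_i^{(m)}=4d'z$; at all other times set $y_i^{(m)}=0$. Then
$|y_i^{(m)}-S_i^{(m)}|\lesssim h^m$, so $|y_i-F_i|\lesssim h^m$. Finally
$\|u\|_\infty\lesssim\Lambda/h$, which gives both bounds on $u$.
\end{proof}

\subsection{The sharp law}

\begin{theorem}[Optimal value of linear SSMs]\label{thm:lin}
Suppose Assumption~\ref{ass:main} holds, and let $\alpha,\gamma$ be as in
\eqref{eq:exponents}. For small $\tau$ and large $R$,
\begin{gather}
(\tau\ell^2)^\gamma\lesssim\Vlin_n(\tau)\lesssim(\tau\ell^{2p})^\gamma,\label{eq:lawV}\\
\Bigl(\frac{\log R}R\Bigr)^{2m/\alpha}\lesssim W_n(R)\lesssim
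\Bigl(\frac{\log^pR}R\Bigr)^{2m/\alpha}.\label{eq:lawW}
\end{gather}
In particular, for one output and $p=1$,
\[
\boxed{\ \Vlin_n(\tau)\asymp\bigl(\tau\log^2(1/\tau)\bigr)^{\frac{2n-1}{2n+1}}\ }
\]
and for $C=(1,\dots,1)$ this remains true when $A$ is restricted to be diagonal.
\end{theorem}

\begin{proof}
The path of Proposition~\ref{prop:upper} has
$\|u\|_{L^2}^2\le\|u\|_\infty\|u\|_{L^1}\lesssim h^{-1-\alpha}\log^{2p}(1/h)$. Taking
$h^{2m+1+\alpha}\asymp\tau\ell^{2p}$ gives the upper bound in \eqref{eq:lawV}. Taking
$\delta$ comparable to a sufficiently large multiple of $R^{-1}\log^pR$ gives the upper bound in
\eqref{eq:lawW}.

For the lower bound in \eqref{eq:lawV}, fix any path and define $h$ by
$h^{2m+1}=\tau\ell^2/\delta$, so that $\log(1/h)\asymp\ell$. We claim that
$J_I\gtrsim h^{2m+1}$ for every interval $I\subset I_0$ of length $h$. We may assume
$J_I\le h^{2m+1}$. By Cauchy--Schwarz and $\alpha\le3$,
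\begin{equation}\label{eq:B}
\int_I|B|\le\Bigl(\frac{2hJ_I}\tau\Bigr)^{1/2}\lesssim\ell\Bigl(\frac h\delta\Bigr)^{1/2}
\le\frac\ell h=o(h^{-5/2}),
\end{equation}
so Lemma~\ref{lem:alt} applies. If \eqref{eq:error} holds, the claim follows. If there is
a burst $I'$, Cauchy--Schwarz gives
$\tau\int_{I'}|A|^2\gtrsim\tau\ell^2/\delta=h^{2m+1}$, and it follows again. Summing over
$\lfloor|I_0|/h\rfloor$ disjoint intervals yields
$J^\tau[u]\gtrsim h^{2m}=(\tau\ell^2)^\gamma$.

For the lower bound in \eqref{eq:lawW}, let $\|u\|_\infty\le R$ and define $h$ by
$R\delta=(\log R)/(8m\alpha)$. Then $\log(1/h)\sim\alpha^{-1}\log R$, so
\eqref{eq:burst} is impossible for large $R$. Also
$\int_I|B|\le Rh\lesssim h^{-2}\log R=o(h^{-5/2})$. Hence \eqref{eq:error} holds on every
interval $I\subset I_0$ of length $h$, and $J^0[u]\gtrsim h^{2m}=\delta^{2m/\alpha}$.
\end{proof}

\begin{corollary}[Near-optimal paths concentrate]\label{cor:bursts}
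Suppose Assumption~\ref{ass:main} holds with $p=1$, and $n=md'$. Put
$h:=K(\tau\ell^2)^{1/(2m+1+\alpha)}$ with $K$ a sufficiently large constant. For small $\tau$,
let $J^\tau[u]\le2\Vlin_n(\tau)$. Then at least half of any $\lfloor|I_0|/h\rfloor$
disjoint intervals of length $h$ in $I_0$ contain a burst. Choosing one burst in each gives a set of
measure $O(h^{2/(2m-1)})$ that carries a fixed positive fraction of $\|u\|_{L^2}^2$.
\end{corollary}

\begin{proof}
By \eqref{eq:lawV}, at most $O(K^{-2m}/h)$ of the intervals have
$J_I\ge c_0h^{2m+1}$. Fix $K$ so that these are fewer than half. The others satisfy
\eqref{eq:B} and violate \eqref{eq:error}, so each contains a burst. The chosen bursts have
total length $O(\delta/h)$, and their contribution to $\|u\|_{L^2}^2$ is
$\gtrsim\ell^2/(h\delta)\asymp\Vlin_n(\tau)/\tau\ge\|u\|_{L^2}^2/4$.
\end{proof}

\section{Applications to Selective SSMs}\label{sec:sel}

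In this section the model is \eqref{eq:sel}, Assumptions~\ref{ass:main}
and~\ref{ass:sel} hold, and $m=n$. Two effects change the law. The rates in
\eqref{eq:sel} are essentially products of two parameters, so a fast reload costs no more than a slow
one. In addition, the gate lets a large state amplify the input.

\subsection{Programs and upper bounds}

\begin{definition}[Program]
A \emph{program} is a finite list of instructions, executed at nondecreasing times
$t\in[0,T)$, each of the form
\[
x_i\leftarrow e^{\xi\omega(t)+\xi'}x_i\qquad\text{or}\qquad
x_i\leftarrow x_i+\xi\omega(t)+\xi',\qquad\xi,\xi'\in\R .
\]
The state starts at zero and is constant between instructions. The \emph{cost} of the
program is the sum of $|\xi|+|\xi'|$ over its instructions. Its \emph{loss} is
$\int_0^T\E|\sum_ix_i-F|^2\,\dd t$.
\end{definition}

\begin{lemma}[Realization of programs]\label{lem:program}
Every program on $n$ coordinates satisfies
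$\Vsel_n(\tau)\le\mathrm{loss}+K\tau\cdot\mathrm{cost}$, where $K$ depends only on $a$
and $b$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:program}.
\end{proof}

\begin{proposition}[Three states need no reloading]\label{prop:three}
For all small $h$ with $T/h\in\mathbb N$ there is a program on three coordinates with
loss $O(h^2)$ and cost $O(\log^p(1/h))$.
\end{proposition}

\begin{proof}
Let $\vartheta(t):=h\lfloor t/h\rfloor$ and
$f_j:=h^{-1}\bigl(F((j+1)h)-2F(jh)+F((j-1)h)\bigr)$ for $0\le j<T/h$. Since
$F(0)=F(-h)=0$, summation by parts gives
\begin{equation}\label{eq:sum}
F(\vartheta)=\sum_{0\le jh<\vartheta}(\vartheta-jh)f_j .
\end{equation}
By Remark~\ref{rem:read} and the equicontinuity of $\Omega$, each $f_j$ is uniformly within $h^2$
of a finite sum $\sum_ka_{jk}\omega(t_{jk})$ with $t_{jk}\in(jh,(j+1)h)$, where
$Z:=1+\sum_{j,k}|a_{jk}|$ satisfies $\log Z\lesssim\log^p(1/h)$. Put
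\[
\Sigma_j(t):=\sum_{k:\,t_{jk}\le t}a_{jk}\omega(t_{jk}),\qquad
g_1:=\sum_j\Sigma_j,\qquad g_2:=-\sum_j(1+jh)\Sigma_j,\qquad M:=\frac{Z^2}h .
\]
Consider the trajectory
\[
x_1=M(1+\vartheta)e^{g_1/M},\qquad x_2=Me^{g_2/M},\qquad x_3=-M(2+\vartheta).
\]
A program produces it. At time zero, add $(1,1,-2)$ and multiply each coordinate by $M$.
Afterwards only multiplications are needed, at the times $jh$ and $t_{jk}$. The cost is
$O(1+\log M+Z/M)=O(\log^p(1/h))$.

Since $|g_1|+|g_2|\lesssim Z$, expanding the exponentials gives
\[
x_1+x_2+x_3=(1+\vartheta)g_1+g_2+O(Z^2/M)=\sum_j(\vartheta-jh)\Sigma_j+O(h).
\]
The sum currently being read may be very large, but it has $jh=\vartheta$, so its
coefficient is zero. Later sums have not started, and earlier ones equal $f_j+O(h^2)$. By
\eqref{eq:sum}, the output is $F(\vartheta)+O(h)=F(t)+O(h)$.
\end{proof}

\subsection{A local lower bound}

\begin{lemma}[Rank bound with gates]\label{lem:selrank}
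There is $K$ such that, for every path and every $I=[s,s+h]\subset I_0$ with $h\le1$,
\[
h^{n+1/2}\lesssim\|\err\|_{L^2(I)}
+h^{n+3/2}\exp\Bigl(K\int_I|u|^2\Bigr)\bigl(1+\|x(s)\|_{L^2(\mu)}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\bar\omega$ and $\bar F$ be the Taylor polynomials at $s$ of $\omega$ and $F$, of
degrees $2n+2$ and $n$. Both are determined by $\Psi_s$, and both have error $O(h^{n+1})$
on $I$. Let $\bar y$ be the output obtained on $I$ by starting from the same state
$x(s,\omega)$ and using the input $\bar\omega$. For $\xi$ in a bounded set, the coefficients
$\sigma(q\xi+r)A$ and $\sigma(q\xi+r)B\xi^2$ and their $\xi$-derivatives are
$O(1+|u|^2)$. Gronwall's inequality, applied first to the states and then to their
difference, gives
\[
|y-\bar y|\lesssim h^{n+1}\exp\Bigl(K\int_I|u|^2\Bigr)(1+|x(s)|)\qquad\text{on }I .
\]
It remains to show that $\E\|\bar y-\bar F\|_{L^2(I)}^2\gtrsim h^{2n+1}$.

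The dynamics are affine in the state. So $\bar y$ lies in an affine subspace
$\mathcal A\subset L^2(I)$ of dimension at most $n$, which depends on $\omega$ only
through $\bar\omega$. The distance from $\bar F$ to $\mathcal A$ is an infimum of continuous functions of $\Psi_s$, hence
measurable. Fix $\bar\omega$ and $y_0\in\mathcal A$. There is a polynomial $v$ with
$\deg v\le n$ and $\|v\|=1$ such that $\tilde v:=v(\cdot-s)$ is orthogonal to
$\mathcal A-y_0$. Then
\[
\operatorname{dist}(\bar F,\mathcal A)\ge
\frac{|\langle\bar F-y_0,\tilde v\rangle_{L^2(I)}|}{\|\tilde v\|_{L^2(I)}} .
\]
The right side is the absolute value of an affine function of
$(F(s),\dots,F^{(n)}(s))$. Adding $\tilde v$ to $\bar F$ changes that affine function by
$\|\tilde v\|_{L^2(I)}$, so by \eqref{eq:poly} its gradient has norm
$\gtrsim h^{n+1/2}$. Its square therefore has integral $\gtrsim h^{2n+1}$ over any cube of
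side $c$. Integrating over the remaining coordinates of the cube in
Assumption~\ref{ass:sel} completes the proof.
\end{proof}

\subsection{The law for selective SSMs}

\begin{theorem}[Optimal value of selective SSMs]\label{thm:sel}
Suppose Assumptions~\ref{ass:main} and~\ref{ass:sel} hold. For small $\tau$,
\begin{align*}
(\tau\ell)^{2/3}&\lesssim\Vsel_n(\tau)\lesssim(\tau\ell^p)^{2/3}&&\text{if }n=1,\\
\tau\ell&\lesssim\Vsel_n(\tau)\lesssim(\tau\ell^p)^{4/5}&&\text{if }n=2,\\
\tau\ell&\lesssim\Vsel_n(\tau)\lesssim\tau\ell^p&&\text{if }n\ge3 .
\end{align*}
The lower bounds remain true if $A$ is allowed to be dense.
\end{theorem}

\begin{proof}
For $n\ge3$, apply Lemma~\ref{lem:program} to Proposition~\ref{prop:three} with
$h\asymp\tau$, leaving the other coordinates at zero.

For $n\le2$, start from the diagonal linear path of Proposition~\ref{prop:upper}. At the
start $t$ of each cell of a fine mesh, multiply $x_i$ by $\exp\int A_{ii}$ and add
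$\omega(t)\int B_i$, with integrals over that cell. As the mesh is refined, these programs
converge to the linear trajectories, uniformly in time and in $\omega$. Their cost is
$O(\|u\|_{L^1})$. Hence $\Vsel_n(\tau)\lesssim h^{2n}+\tau h^{-1}\log^p(1/h)$, and we take
$h^{2n+1}\asymp\tau\ell^p$.

For the lower bounds, fix a path and put $E:=1+\|u\|_{L^2}^2$. Gronwall's inequality
gives $|x|\le e^{KE}$ on $[0,T]$. Apply Lemma~\ref{lem:selrank} with $h=e^{-K_1E}$, where
the constant $K_1$ is so large that $h\le|I_0|$ and the last term can be absorbed into the left
side. This gives $J^0[u]\ge e^{-K_2E}$ for a constant $K_2$. Thus either
$J^0[u]\ge\sqrt\tau$ or $E\ge\ell/(2K_2)$, and in both cases
$J^\tau[u]\gtrsim\tau\ell$.

Finally let $n=1$, so that the state is the output, and put $h:=(\tau\ell)^{1/3}$. Fix
$\varepsilon\in(0,1)$ with $2K\varepsilon<1/3$, where $K$ is the constant of
Lemma~\ref{lem:selrank}. Let $I\subset I_0$ have length $2h$, and suppose
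$J_I\le\varepsilon h^3$. Then $\int_I|u|^2\le2\varepsilon\ell$. Also $\err(s)\le1$ for
some $s$ in the first half of $I$, so that $\|x(s)\|_{L^2(\mu)}\lesssim1$. The lemma,
applied on $[s,s+h]$, gives
\[
h^{3/2}\lesssim\|\err\|_{L^2(I)}+h^{5/2}\tau^{-2K\varepsilon}
=\|\err\|_{L^2(I)}+o(h^{3/2}).
\]
So $J_I\gtrsim h^3$ in all cases, and summing over disjoint intervals gives
$J^\tau[u]\gtrsim h^2$. Neither lower bound used that $A$ is diagonal.
\end{proof}

\begin{corollary}[Selection helps on a convolution task]\label{cor:sep}
For Example~\ref{ex:conv} with $N=\infty$, we have $\Vsel_3(\tau)/\Vlin_n(\tau)\to0$ as
$\tau\to0$, for every $n$.
\end{corollary}

\begin{proof}
The assumptions hold for every $n$ with $p=2$. Hence
$\Vsel_3(\tau)\lesssim\tau\ell^2$, while $\Vlin_n(\tau)\gtrsim(\tau\ell^2)^\gamma$ with
$\gamma<1$.
\end{proof}

\begin{remark}[Scope]
We have not determined the exponent for two selective states, nor the exact logarithmic
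factors when $p>1$. The constructions need noiseless inputs and state matrices that are
expanding at some times. Both are allowed in \cite{FL}, but the constructions are not meant as
numerical methods, and the constants may be very large. The results describe the optimal
value of the objective; they do not assert that mirror descent attains it below the
convexity threshold.
\end{remark}

\appendix

\section{Verification of the assumptions}

\subsection{Proof of Lemma~\ref{lem:read}}\label{app:read}

(1) Let $\mathcal V$ be the finite-dimensional space. For each $t$, the subspaces
$\{f\in\mathcal V:f^{(j)}(t)=0\text{ for }j\le k\}$ decrease to $\{0\}$ by analyticity, so one of
them is $\{0\}$. This persists at nearby times. By compactness, a single $k$ satisfies
$\sum_{j\le k}|f^{(j)}(t)|\gtrsim\|f\|_\infty$ for all $t$ and all $f\in\mathcal V$. Taylor's
formula and \eqref{eq:poly} then give
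\[
\|f\|_{L^2(I)}\gtrsim|I|^{k+1/2}\|f\|_\infty,\qquad f\in\mathcal V,
\]
first for short intervals $I$ and hence for all intervals. In particular the $L^2(I)$ inner
product is nondegenerate on $\mathcal V$. A component of $f\mapsto\int\nu_t(\dd s)f(s)$ is therefore
represented exactly by some $\phi\in\mathcal V$. Evaluating it at $f=\phi$ gives
$\|\phi\|_{L^2(I)}^2\lesssim\|\phi\|_\infty$, and so
$\|\phi\|_\infty\lesssim|I|^{-2k-1}$.

(2) Interpolate $\omega$ at $k$ nodes in $I$ spaced at least $\varepsilon/k$ apart. On $[0,T]$ the
interpolation error is $O((KT)^k/k!)$, and the Lagrange basis polynomials are bounded by
$(Tk/\varepsilon)^{k-1}$. Take $k$ to be a sufficiently large multiple of $\log(1/\varepsilon)$, rounded up,
and integrate the interpolant against $\nu_t$. This approximates each component of $F(t)$ within
$\varepsilon/2$ by a combination of point values in $I$ of total weight
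$Z\le\exp(O(\log^2(1/\varepsilon)))$. The inputs are uniformly Lipschitz. Replacing
each point value by an average over an adjacent subinterval of $I$ of length
$c\varepsilon/(1+Z)$ therefore adds an error of at most $\varepsilon/2$, and gives
$\|\phi\|_\infty\lesssim(1+Z)^2/\varepsilon$. \qed

\subsection{Verification of Example~\ref{ex:conv}}\label{app:conv}

The inputs take values in $[1,3]$, all their derivatives of positive order are bounded by one, and $F$ is smooth and vanishes
near $t=0$. Lemma~\ref{lem:read} gives the stated values of $p$. For
$s\in I_0:=[T/2,T]$, the law of $\Psi_s$ does not depend on $s$, and $\Psi_s$ is a real
affine function of $(\zeta_k)$.

Let $P,Q$ be real polynomials of degrees at most $n$ and $2n+2$. The coefficient of $\zeta_k$ in
$P(\partial_t)F(s)-Q(\partial_t)\omega(s)$ vanishes exactly when
\[
P(i\lambda_k)\widehat{\mathcal K}(\lambda_k)=Q(i\lambda_k),\qquad
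\widehat{\mathcal K}(\lambda):=\int\mathcal K(t)e^{-i\lambda t}\,\dd t .
\]
If this holds for all $k\ge1$, it holds for all $\lambda$, because
$\widehat{\mathcal K}$ is entire and the $\lambda_k$ accumulate. The rapid decay of
$\widehat{\mathcal K}$ on $\R$ then forces $Q=0$, and hence $P=0$. Since $(P,Q)$ ranges over a
finite-dimensional space, the conditions with $k\le N_0$ already force $P=Q=0$ for some
finite $N_0$.

For $N\ge N_0$, the vector $\Psi_s$ is thus the sum of a surjective linear image of
$(\zeta_1,\dots,\zeta_{N_0})$ and an independent vector. The first summand has a density
bounded below near the origin. The second lies with positive probability in any
neighborhood of a point of its support. The sum therefore has a density bounded below on a cube.
This proves Assumption~\ref{ass:sel}, which implies Assumption~\ref{ass:main}(3). \qed

\section{Proof of Lemma~\ref{lem:program}}\label{app:program}

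A \emph{pulse} is the choice $u=\eta^{-1/2}(\bar A,\bar B,\bar q,\bar r)$ on an interval
of length $\eta$. It contributes $|(\bar A,\bar B,\bar q,\bar r)|^2$ to
$\|u\|_{L^2}^2$, whatever $\eta$ is. Rescale its interval to $[0,1]$, and let the interval shrink to a
time $t$. We have $|\sqrt\eta\,\sigma(z/\sqrt\eta)-z_+|\le\sqrt\eta\log2$, and $\Omega$ is
equicontinuous. Hence the rescaled solution converges to that of
\[
x'=(\bar q\,\omega(t)+\bar r)_+\bigl(\bar Ax+\bar B\,\omega(t)^2\bigr),
\]
uniformly on $[0,1]$, in $\omega$, and over bounded sets of initial states.

Call $g$ a \emph{hinge} if $g\equiv1$, or $g(z)=(z-z_0)_+$ with $z_0\in[a,b]$. Given
$\lambda\in\R$, take $(\bar q,\bar r)=\sqrt{|\lambda|}\,(0,1)$ or
$\sqrt{|\lambda|}\,(1,-z_0)$, respectively. Let the only nonzero entry of $(\bar A,\bar B)$
be $\bar A_{ii}$ or $\bar B_i$, with value
$\operatorname{sgn}(\lambda)\sqrt{|\lambda|}$. The limiting operations are
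\begin{equation}\label{eq:hinge}
x_i\leftarrow e^{\lambda g(\omega(t))}x_i,\qquad
x_i\leftarrow x_i+\lambda\,\omega(t)^2g(\omega(t)),
\end{equation}
and each contributes at most $(2+b^2)|\lambda|$ to $\|u\|_{L^2}^2$.

On $[a,b]$, the function $\xi z+\xi'$ is a combination of two hinges. The function
$(\xi z+\xi')/z^2$ is the uniform limit of its piecewise linear interpolants. These are
combinations of hinges whose coefficients have absolute sum bounded by a constant times its $C^2$ norm. In both
cases that sum is $O(|\xi|+|\xi'|)$. A given program has finitely many instructions, so its trajectory
can be approximated uniformly and arbitrarily well by finite lists of operations
\eqref{eq:hinge} with $\sum|\lambda|\lesssim\mathrm{cost}$.

Fix such a list. Perform its operations by consecutive pulses placed just after their
nominal times, and set $u=0$ elsewhere, which freezes the state. As $\eta\to0$, the states
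remain uniformly bounded and converge to those of the list at all but finitely many times.
By dominated convergence the losses converge, while
$\|u\|_{L^2}^2\lesssim\mathrm{cost}$ throughout. This proves the lemma. \qed

\end{document}
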